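# Polylogarithmic Complexity Of A Sufficient Descent Conjugate Gradient Method At Definable Strongly Convex Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Cheng and Li proved that their variant of the Dai-Yuan method, with a parameter $\mu>1$ and weak Wolfe steps, satisfies $\liminf\|g_k\|=0$ when the objective function is bounded below and has a Lipschitz gradient. We allow every $\mu>0$ and assume in addition that the iterates are bounded and that the function is strongly convex and definable (for instance, semialgebraic) near each stationary cluster point. The Hessian may be discontinuous or fail to exist. Then the whole sequence converges, and $\|g_k\|\le\varepsilon$ after $O(\log^5(1/\varepsilon))$ iterations. If the partial derivatives are also differences of convex functions near the limit, then $O(\log^3(1/\varepsilon))$ iterations suffice. An example in three variables shows that the exponent 3 cannot be lowered when the Armijo constant is less than $1/2$.

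## 1 Introduction

Consider the problem

$$\min\{f(x):x\in R^n\},$$

where $f$ has a continuous gradient $g=\nabla f$. With $g_k=g(x_k)$, a nonlinear conjugate gradient method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k>1).\tag{1}$$

The stepsize $\alpha_k>0$ may be any number satisfying the weak Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\rho\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{2}$$

where $0<\rho<\sigma<1$. In 2011, Liu, Cheng and Li [1] proposed the parameter

$$\beta_k^{\mu}=\frac{\|g_k\|^2}{\mu|d_{k-1}^Tg_k|+d_{k-1}^T(g_k-g_{k-1})},\tag{3}$$

which for $\mu=0$ is that of Dai and Yuan [2]. Their main theorem gives $\liminf\|g_k\|=0$ when $\mu>1$ and, on the initial level set, $f$ is bounded and $g$ is Lipschitz. The same conclusion for all $\mu\ge0$ is contained in [3], and the recent vector extensions in [4] have conclusions of the same form. Such a statement gives neither convergence of the iterates nor a rate.

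Stronger conclusions usually rest on keeping the angle between $d_k$ and $-g_k$ away from $90^\circ$, as in the general theory of Absil, Mahony and Andrews [5]. This can be enforced by changing the method, as in the linearly convergent algorithm of Neumaier, Kimiaei and Azmi [6] or the truncated method of Li, Ni and Zhang [7]. Formula (3) has no such safeguard. With exact line search it becomes the Fletcher-Reeves formula. On strictly convex quadratics that method converges linearly from any initial descent direction, although the angle may stay close to $90^\circ$ (see Powell [8, 9]). On strongly convex functions with Lipschitz gradient, Das Gupta, Freund, Sun and Taylor [10] obtained a non-asymptotic bound for it, but the decrease which they guarantee per step deteriorates as $k$ grows.

In this note we obtain a rate for the unchanged method, without restarts and for all Wolfe steps. Our results are the following.

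* Under the assumptions of [1] alone, Theorem 1 bounds the smallest gradient norm explicitly.
* Suppose also that the iterates are bounded and that $f$ is strongly convex and definable near each stationary cluster point. Our main result, Theorem 2, states that $x_k$ converges and $\|g_k\|\le C\exp(-ck^{1/5})$. If the partial derivatives of $f$ are differences of convex functions near the limit, then $\|g_k\|\le C\exp(-ck^{1/3})$.
* Theorem 3 shows that the order $k^{1/3}$ is attained in $R^3$ when $\rho<1/2$. Thus linear convergence, and with it the angle condition, can fail in this setting.

We know of no earlier rate faster than every power of $k$ for this method on functions with discontinuous Hessians. We do not decide whether $1/5$ can be replaced by $1/3$ without the assumption on the partial derivatives.

## 2 Algorithm and Global Convergence

Throughout, as in [1], $f$ is bounded below on $L_1=\{x:f(x)\le f(x_1)\}$ and $g$ is Lipschitz on $L_1$ with constant $L$. The algorithm is that of [1], except that smaller parameters are also admitted.

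Step 1. Choose $x_1$ and $\mu>0$. Put $d_1=-g_1$ and $k=1$.

Step 2. If $g_k=0$, stop.

Step 3. Find $\alpha_k$ satisfying (2), and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 4. Choose any $\beta_{k+1}\in[0,\beta_{k+1}^\mu]$ and form $d_{k+1}$ by (1). Increase $k$ by one and return to Step 2.

We assume that the algorithm does not stop, and write

$$p_k=-g_k^Td_k,\quad v_k=\frac{d_k}{p_k},\quad a_k=\alpha_kp_k,\quad \ell_k=a_k\|v_k\|^2,\quad r_k=g_{k+1}^Tv_k,\quad c_0=\frac{\rho(1-\sigma)}{L}.$$

Thus $x_{k+1}=x_k+a_kv_k$ and $g_k^Tv_k=-1$, while $r_k$ is the relative error of the line search. This normalization is the one used by Dai and Yuan [2].

LEMMA 1. For every $k$ we have $p_k\ge\frac{\mu}{1+\mu}\|g_k\|^2$. There is a number $\eta_k$ with $0\le\eta_k\le1/(1+\mu|r_k|)$ such that $q_k=\eta_kr_k>-1$ and

$$v_{k+1}=\eta_kv_k-(1+q_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \|v_{k+1}\|^2=\eta_k^2\|v_k\|^2+\frac{1-q_k^2}{\|g_{k+1}\|^2}.\tag{4}$$

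Moreover,

$$\mu|q_k|\le1-\eta_k,\qquad \bigl(f(x_k)-f(x_{k+1})\bigr)\|v_k\|^2\ge\rho\ell_k\ge c_0.\tag{5}$$

PROOF. We have $p_1=\|g_1\|^2$. Suppose that $p_k>0$. Then $r_k\ge-\sigma$ by (2), so the denominator of $\beta^\mu_{k+1}$, which is $p_k(1+r_k+\mu|r_k|)$, is positive. Write $\beta_{k+1}=t\|g_{k+1}\|^2/p_k$. Then $t\ge0$ and $1-tr_k\ge t(1+\mu|r_k|)$, so that $1-tr_k>0$.

Put $\eta_k=t/(1-tr_k)$. It has the stated bounds, which give the first part of (5). Also $1+q_k=1/(1-tr_k)>0$. By (1),

$$p_{k+1}=(1-tr_k)\|g_{k+1}\|^2=\frac{\|g_{k+1}\|^2}{1+q_k}\ge\frac{\mu}{1+\mu}\|g_{k+1}\|^2 .$$

Dividing $d_{k+1}$ by $p_{k+1}$ gives the first identity in (4), and squaring gives the second. Finally, $1-\sigma\le(g_{k+1}-g_k)^Tv_k\le L\ell_k$ and $f(x_k)-f(x_{k+1})\ge\rho a_k$. This proves the lemma.

The first inequality in (5) is what the term containing $\mu$ contributes: every line search error causes a proportional damping. From now on, let

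$$f_*=\lim f(x_k),\qquad F_k=f(x_k)-f_*>0 .$$

THEOREM 1 (Global convergence). For every $N\ge1$,

$$\min_{k\le N}\|g_k\|^2\le\frac{F_1}{c_0}\left(\max\Bigl\{\log(N+1),\ \sum_{k=1}^N\frac{\mu|r_k|}{1+\mu|r_k|}\Bigr\}\right)^{-1}.$$

In particular, $\liminf\|g_k\|=0$.

PROOF. Let $\varepsilon=\min_{k\le N}\|g_k\|$, $m_1=1$ and $m_{k+1}=\eta_k^2m_k+1$. By (4), $\|v_k\|^2\le m_k/\varepsilon^2$ for $k\le N$. Hence $F_1\ge c_0\varepsilon^2\sum_{k\le N}1/m_k$ by (5). Since $m_k\le k$, the sum is at least $\log(N+1)$. Furthermore,

$$0\le\log m_{N+1}=\sum_{k\le N}\log\Bigl(\eta_k^2+\frac1{m_k}\Bigr)\le\sum_{k\le N}\frac1{m_k}-\sum_{k\le N}(1-\eta_k^2),$$

and $1-\eta_k^2\ge\mu|r_k|/(1+\mu|r_k|)$. The theorem follows.

## 3 Rate of Convergence

*Definable* means definable in an o-minimal structure on the real field. There is one such structure containing all semialgebraic functions, $\exp$, $\log$, and the restrictions of analytic functions to compact balls. We use the following facts; see van den Dries and Miller [11].

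(D1) Compositions, one-sided derivatives and maxima over definable sets preserve definability. Maximizers can be selected definably.

(D2) A definable function on $(0,\delta)$ is $C^1$ and monotone on some interval $(0,\delta')$.

(D3) In a definable family of functions of one variable, the domain of each member splits into a uniformly bounded number of points and intervals on which it is monotone. Hence $\operatorname{Var}\varphi\le C\sup|\varphi|$ on every subinterval, with one constant $C$ for the family.

A function is called *DC* if it is a difference of two convex functions. Locally DC functions include the $C^2$ functions, and they are closed under sums, products, finite maxima and compositions [12].

Our analysis is based on the error of the trapezoidal rule,

$$E(x,y)=f(y)-f(x)-\tfrac12\bigl(g(x)+g(y)\bigr)^T(y-x).$$

In Lemmas 2-4, $z$ is a stationary point and $U$ is the closed ball of radius $\delta$ about $z$. We assume that $f$ is definable and $g$ is $L$-Lipschitz on the concentric open ball of radius $6\delta$. By the *DC case* we mean that the partial derivatives of $f$ are DC on this larger ball. The letters $c$ and $C$ denote positive constants which may change from line to line.

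The idea of following $f(x)/\|x\|^2$ along a definable curve, used in the next proof, goes back to [13].

LEMMA 2. If $\delta$ is small enough, there is a nondecreasing function $\omega\ge0$ on $(0,\infty)$ with $\int_0^1\omega(t)\,dt/t<\infty$ such that

$$|E(z,x)|\le\omega(\|x-z\|)\,\|x-z\|^2\qquad(x\in U,\ x\ne z).$$

PROOF. Take $z=0$ and $f(0)=0$. For $\|u\|=1$, let $Q(t,u)=f(tu)/t^2$. Then

$$|Q|\le L/2,\qquad\|\nabla_uQ\|\le L,\qquad\partial_tQ=-2E(0,tu)/t^3 .$$

Let $\omega(t)=\max_{\|u\|=1}|E(0,tu)|/t^2$, and let $u(t)$ be a definable maximizer. By (D2), for small $t$ the coordinates of $u(t)$ and the function $Q(t,u(t))$ are $C^1$ and monotone. They are also bounded. Therefore

$$\frac{2\omega(t)}t\le\Bigl|\frac d{dt}Q(t,u(t))\Bigr|+L\|u'(t)\|$$

is integrable near $0$. By (D2), $\omega$ is monotone near $0$, and integrability forces it to be nondecreasing there. It remains to decrease $\delta$ and to continue $\omega$ as a constant beyond $\delta$.

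When the Hessian is discontinuous, $E(x,y)/\|y-x\|^2$ need not be small for short steps. The next lemma shows that it is small on average along a polygon which turns slowly.

LEMMA 3. Let $y_0,\dots,y_N\in U$ and $y_{i+1}-y_i=s_iT_i$, where $s_i>0$ and $\|T_i\|=1$. Let $u_i>0$ satisfy $A^{-1}\le s_iu_i\le A$, and put

$$\Theta=\sum_{i=1}^{N-1}\|T_i-T_{i-1}\|,\qquad V=\sum_{i=1}^{N-1}\min\Bigl\{1,\Bigl|\log\frac{u_i}{u_{i-1}}\Bigr|\Bigr\}.$$

Then, for every $M\ge1$,

$$\sum_{i=0}^{N-1}\frac{|E(y_i,y_{i+1})|}{s_i^2}\le C\Bigl(1+V+M\Theta+\frac{\chi N}M\Bigr),\tag{6}$$

where $C$ depends only on $f$, $U$ and $A$. Here $\chi=1$ in general, and $\chi=0$ in the DC case.

PROOF. Let $t_0=0$, $t_{i+1}=t_i+s_i$ and $s=\max s_i$. For a Lipschitz function $\varphi$, put

$$R_i(\varphi)=\Bigl|\int_{t_i}^{t_{i+1}}\varphi\,dt-\frac{s_i}2\bigl(\varphi(t_i)+\varphi(t_{i+1})\bigr)\Bigr|=\Bigl|\int_{t_i}^{t_{i+1}}\Bigl(t-\frac{t_i+t_{i+1}}2\Bigr)\varphi'(t)\,dt\Bigr|.$$

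This is a seminorm which vanishes on affine functions. Taking variations over $(t_i,t_{i+1})$, and using right derivatives for the functions below, we have

$$R_i(\varphi)\le s_i\operatorname{Var}\varphi,\qquad R_i(\varphi)\le s_i^2\operatorname{Var}\varphi'.\tag{7}$$

If $\varphi_j(t)=T_j^Tg\bigl(y_j+(t-t_j)T_j\bigr)$, then $|E(y_i,y_{i+1})|=R_i(\varphi_i)$.

*The DC case.* Write each partial derivative as a difference of two convex functions, and let $\Psi$ be the sum of all $2n$ of these. For every unit vector $T$, both $\Psi+T^Tg$ and $\Psi-T^Tg$ are convex. Hence the variation of $\varphi_i'$ on the $i$-th edge is at most the increase of the derivative of $\Psi$ along that edge. Choose subgradients $\xi_i$ of $\Psi$ at $y_i$; these are uniformly bounded on $U$. Then (7) gives

$$R_i(\varphi_i)/s_i^2\le(\xi_{i+1}-\xi_i)^TT_i .$$

Summation by parts bounds the sum of these terms by $C(1+\Theta)$.

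*The general case.* Suppose first that

$$N\le M,\qquad\Theta\le1/M,\qquad V\le1/2.\tag{8}$$

Then $s_i\ge s/(2A^2)$ for all $i$. Also $T_i^TT_0\ge1/2$, so that $t_N\le2\|y_N-y_0\|\le4\delta$. Thus on $[t_j,t_N]$ the function $\varphi_j$ involves only points within $5\delta$ of $z$.

For $j\ge1$, the lines defining $\varphi_j$ and $\varphi_{j-1}$ both pass through $y_j$ at $t=t_j$. Hence the function

$$\psi_j=\varphi_j-\varphi_{j-1}-(T_j-T_{j-1})^Tg(y_j)$$

satisfies, on $[t_j,t_N]$,

$$|\psi_j(t)|\le2L(t-t_j)\|T_j-T_{j-1}\|\le2LNs\|T_j-T_{j-1}\|.$$

We also have $|\varphi_0'|\le L$. The functions $\psi_j$ and $\varphi_0'$ belong to fixed definable families, parametrized by a point, unit vectors and a shift of $t$. Since $R_i(\varphi_i)\le R_i(\varphi_0)+\sum_{j=1}^iR_i(\psi_j)$, we obtain from (7) and (D3)

$$\sum_iR_i(\varphi_i)\le s^2\operatorname{Var}_{[0,t_N]}\varphi_0'+s\sum_{j\ge1}\operatorname{Var}_{[t_j,t_N]}\psi_j\le Cs^2(1+N\Theta)\le2Cs^2 .$$

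So the left side of (6) is bounded by a constant under (8).

Now cut an arbitrary polygon, from its beginning, into maximal pieces satisfying (8). Each piece except the last either has at least $M/2$ edges or, when its final vertex is counted, contributes more than $1/M$ to $\Theta$ or more than $1/2$ to $V$. There are therefore at most $1+2N/M+M\Theta+2V$ pieces, and (6) follows.

We return to the iterates and put

$$K_k=F_k\|v_k\|^2,\qquad\theta_k=1-F_{k+1}/F_k,\qquad s_k=\|x_{k+1}-x_k\|=\ell_k/\|v_k\| .$$

By (4) and (5),

$$K_k\ge K_k\theta_k\ge\rho\ell_k\ge c_0,\qquad K_{k+1}\le K_k-\rho\ell_k+\frac{F_{k+1}}{\|g_{k+1}\|^2}.\tag{9}$$

Thus an upper bound for $K_k$ gives a lower bound for the relative decrease $\theta_k$.

LEMMA 4. Let $\delta$ and $\omega$ be as in Lemma 2. Suppose that $f(z)=f_*$ and that $f$ is strongly convex on $U$ with modulus $\lambda>0$. For $M\ge1$, put

$$\omega_i=\omega\bigl(\sqrt{2F_i/\lambda}\bigr),\qquad w_i=\frac\chi M+\frac M{\sqrt{K_i}}+\omega_i .$$

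There is a constant $D>0$, independent of $m$, $k$ and $M$, such that whenever $x_m,\dots,x_k\in U$,

$$2K_k-D\sqrt{K_k}\le2K_m+D\sqrt{K_m}+D\sum_{i=m}^{k-1}w_i.\tag{10}$$

PROOF. For $m\le i\le k$, strong convexity gives $\lambda^2\|x_i-z\|^2\le2\lambda F_i\le\|g_i\|^2$. For $m\le i<k$ it also gives $0<F_i-F_{i+1}\le a_i(1-\lambda\ell_i/2)$. Together with (9), these inequalities imply

$$\frac{1-\sigma}L\le\ell_i\le\frac2\lambda,\qquad\theta_i\le\frac2{\lambda K_i},\qquad K_{i+1}\le K_i+\frac1{2\lambda}.\tag{11}$$

Define

$$I_i=2K_i+(x_i-z)^Tv_i,\qquad\text{so that}\qquad|I_i-2K_i|\le\sqrt{2K_i/\lambda}.\tag{12}$$

Let $E_i=E(x_i,x_{i+1})=F_{i+1}-F_i+a_i(1-r_i)/2$. Moving from $x_i$ to $x_{i+1}$ with $v_i$ fixed changes $I_i$ into

$$I_i'=2F_{i+1}\|v_i\|^2+(x_{i+1}-z)^Tv_i=I_i+r_i\ell_i+2\ell_i^2E_i/s_i^2 .$$

By (4) and $\eta_i^2\le\eta_i$,

$$\begin{aligned}I_{i+1}&=2\eta_i^2F_{i+1}\|v_i\|^2+\eta_i(x_{i+1}-z)^Tv_i+(1+q_i)\frac{2(1-q_i)F_{i+1}-(x_{i+1}-z)^Tg_{i+1}}{\|g_{i+1}\|^2}\\&\le\eta_iI_i'+2(1+q_i)\frac{E(z,x_{i+1})-q_iF_{i+1}}{\|g_{i+1}\|^2}.\end{aligned}$$

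Here $0<1+q_i\le1+1/\mu$ and $|\eta_ir_i|=|q_i|\le(1-\eta_i)/\mu$. By Lemma 2, $|E(z,x_{i+1})|\le\omega_i\|g_{i+1}\|^2/\lambda^2$. Hence

$$I_{i+1}\le\eta_iI_i+(1-\eta_i)C+C\bigl(|E_i|/s_i^2+\omega_i\bigr).$$

The first two terms form a convex combination of $I_i$ and $C$. By induction,

$$I_k\le\max\{I_m,C\}+C\sum_{i=m}^{k-1}\bigl(|E_i|/s_i^2+\omega_i\bigr).\tag{13}$$

We apply Lemma 3 to $x_m,\dots,x_k$, with $u_i=\|v_i\|$ and $T_i=v_i/\|v_i\|$. This is allowed by (11). For $m<i<k$,

$$\|T_i-T_{i-1}\|\le\frac{2\|v_i-\eta_{i-1}v_{i-1}\|}{\|v_i\|}=\frac{2(1+q_{i-1})}{\|g_i\|\,\|v_i\|}\le\frac C{\sqrt{K_i}} .$$

This also holds when $\eta_{i-1}=0$, since the middle terms then equal 2. Thus $\Theta\le C\sum K_i^{-1/2}$, where all sums run over $m\le i<k$.

To estimate $V$, write $2\log\|v_i\|=\log K_i-\log F_i$. By (11),

$$\min\{1,\log(F_i/F_{i+1})\}\le2\theta_i\le C/K_i,\qquad\log(K_{i+1}/K_i)\le C/K_i .$$

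The total variation of $\log K_i$ equals twice the sum of its positive increments plus $\log(K_m/K_k)$. Consequently $V\le\log(K_m/c_0)+C\sum1/K_i$.

Insert these bounds into (6) and (13). Since $K_i\ge c_0$, constants and $\log(K_m/c_0)$ are at most $C\sqrt{K_m}$, and $1/K_i\le CM/\sqrt{K_i}$. Now (12) gives (10).

THEOREM 2 (Convergence of the iterates and rate). Let $\mu>0$ and $0<\rho<\sigma<1$. Suppose that $\{x_k\}$ is bounded and that each of its stationary cluster points has a neighborhood on which $f$ is strongly convex and definable.

(a) The sequence converges to a local minimizer $x_*$, and

$$\|x_k-x_*\|+\|g_k\|\le C\exp(-ck^{1/5}).$$

(b) If, in addition, the partial derivatives of $f$ are DC near $x_*$, then

$$\|x_k-x_*\|+\|g_k\|\le C\exp(-ck^{1/3}).$$

The constants $c,C>0$ may depend on $f$, the parameters and the sequence, but not on $k$.

PROOF. Let $Z$ be the set of stationary cluster points. It is compact, and it is nonempty by Theorem 1. Its points are isolated by strong convexity, so it is finite. On $Z$ we have $f=f_*<f(x_1)$, so $g$ is $L$-Lipschitz near $Z$. Choose disjoint balls $U_z$, $z\in Z$, for which Lemma 4 holds with common $\delta$, $\lambda$, $\omega$ and $D$.

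Put $\Lambda_k=1+\log(F_1/F_k)$. We first show that

$$K_k\le C\Lambda_k^4.\tag{14}$$

Call an index $i$ *tight* if $c_0\|g_i\|^2\le2F_i$. By (9),

$$K_{i+1}\le K_i-\rho\ell_i/2\qquad\text{if }i+1\text{ is not tight.}\tag{15}$$

If there are only finitely many tight indices, then $K_k$ is bounded and (14) holds. Otherwise $g_i\to0$ along the tight indices, and hence $\operatorname{dist}(x_i,Z)\to0$ along them. Let $k_0$ be a tight index so large that this distance is at most $\delta/2$ for all tight $i\ge k_0$. We shall increase $k_0$ twice below.

Call two consecutive tight indices $m<k$, with $m\ge k_0$, *linked* if $x_m,\dots,x_k$ lie in a single ball $U_z$. Suppose that they are not linked. Then $\sum_{i=m}^{k-1}s_i\ge\delta/2$. By (9),

$$K_k\le K_{k-1}-\rho\ell_{k-1}+\frac1{2\lambda}\le CK_{k-1}.$$

For $m\le i<k$, (15) therefore gives $K_i\ge K_{k-1}\ge cK_k$. Thus $\ell_i=s_i\sqrt{K_i/F_i}\ge cs_i\sqrt{K_k/F_{k_0}}$, and

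$$K_m\ge K_k+\frac\rho2\sum_{i=m}^{k-1}\ell_i-\frac1{2\lambda}\ge K_k+c\sqrt{K_k/F_{k_0}}-\frac1{2\lambda},$$

with $c$ independent of $k_0$. Since $K_k\ge c_0$ and $F_{k_0}$ can be made arbitrarily small, we may arrange that this implies $\sqrt{K_m}\ge\sqrt{K_k}+D/2$. Equivalently,

$$2K_k+D\sqrt{K_k}\le2K_m-D\sqrt{K_m}.\tag{16}$$

Apply (10) to each maximal chain of linked indices, and (16) between successive chains. The intermediate terms cancel. For every tight $k\ge k_0$ we get

$$2K_k-D\sqrt{K_k}\le2K_{k_0}+D\sqrt{K_{k_0}}+D\sum_{i=k_0}^{k-1}w_i .$$

The left side is at least $K_k-D^2/4$. Let $\bar K_k=\max\{1,K_{k_0},\dots,K_k\}$. In view of (15), for all $k\ge k_0$ and all $M\ge1$,

$$\bar K_k\le C(k_0)+D\sum_{i=k_0}^{k-1}w_i.\tag{17}$$

Now $1\le K_i\theta_i/c_0$ and $\sum_{i<k}\theta_i\le\Lambda_k$. Hence

$$c_0\sum_{i=k_0}^{k-1}w_i\le\Bigl(\frac{\chi\bar K_k}M+M\sqrt{\bar K_k}\Bigr)\Lambda_k+\bar K_k\sum_{i\ge k_0}\omega_i\theta_i .$$

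The indices with $2^{-j-1}<F_i\le2^{-j}$ contribute at most 2 to $\sum\theta_i$. So they contribute at most $2\omega(\sqrt{2^{1-j}/\lambda})$ to $\sum\omega_i\theta_i$, and this series converges by Lemma 2. Increase $k_0$ until its tail is at most $c_0/(2D)$. Then (17) yields

$$\bar K_k\le C\Bigl(\frac{\chi\bar K_k}M+M\sqrt{\bar K_k}\Bigr)\Lambda_k,\tag{18}$$

with $C$ independent of $k$ and $M$. Taking $\chi=1$ and $M=\bar K_k^{1/4}$ proves (14).

By (9) and (14), $\Lambda_{k+1}-\Lambda_k\ge\theta_k\ge c\Lambda_k^{-4}$. Thus $\Lambda_{k+1}^5-\Lambda_k^5\ge c$, and so $F_k\le C\exp(-ck^{1/5})$. Moreover,

$$s_k\le F_k\|v_k\|/\rho=\sqrt{F_kK_k}/\rho\le CF_k^{1/4}.$$

Hence $\sum s_k<\infty$, and $x_k$ converges to a point $x_*\in Z$. For large $k$ we have $\|g_k\|/L\le\|x_k-x_*\|\le\sqrt{2F_k/\lambda}$. This proves (a).

For (b), we now know that $Z=\{x_*\}$. After decreasing $\delta$, we may repeat the argument with $\chi=0$ and $M=1$. Then (18) gives $K_k\le C\Lambda_k^2$, so that $\Lambda_{k+1}^3-\Lambda_k^3\ge c$. This proves (b).

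We remark that (a) applies, from every starting point, to each strongly convex definable function with Lipschitz gradient. Part (b) covers, for example, the squared hinge and Huber losses of linear models with a ridge term. It also covers penalty functions $h_0+\sum_j\max\{0,h_j\}^2$ with analytic $h_j$, provided that the iterates are bounded and the function is strongly convex near their stationary cluster points.

## 4 Hybrid Algorithms

Step 4 requires only $0\le\beta_k\le\beta_k^\mu$. The hybrid parameter of [1, Section 3] lies in this interval, because it selects the positive Dai-Yuan value only when that value is at most $\beta_k^\mu$. The same is true of $\max\{0,\min\{\tilde\beta_k,\beta_k^\mu\}\}$ for any formula $\tilde\beta_k$, and of a restart $\beta_k=0$. Theorems 1 and 2 therefore hold for all of these methods, and for arbitrary switching among them.

## 5 An Extremal Example

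We now show that Theorem 2(b) gives the correct order. When $K_k$ is large, exact steps follow a geodesic of a level surface of $f$. We shall find a closed geodesic along which the trapezoidal errors accumulate.

A closed geodesic on a surface is *hyperbolic* if its linearized return map has one eigenvalue of modulus greater than 1 and one of modulus less than 1. On an ellipsoid with three different axes, the principal ellipse through the umbilics is a hyperbolic closed geodesic [14, Section 3.5]. We also use Floquet's theorem, and the fact that a hyperbolic periodic orbit persists and varies continuously under $C^1$-small changes of the vector field (see [15]).

Call $f_0:R^3\to R$ *admissible* if it is positively homogeneous of degree two and is $C^\infty$ with positive definite Hessian outside the origin. Let $S=\{f_0=1/2\}$, with outer unit normal $\nu$. For $x\in S$ and a unit tangent vector $T$, put

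$$h=T^T\nabla^2f_0(x)T,\qquad b(x,T)=-\frac{\nabla^3f_0(x)[T,T,T]}{6h^2}.$$

LEMMA 5. There is a semialgebraic admissible $f_0$ such that $S$ has an oriented hyperbolic closed geodesic $\Gamma$ with $\oint_\Gamma b\,ds>0$, where $s$ is arc length.

PROOF. Let $f_0$ be admissible, and write $g=\nabla f_0$. Along a geodesic of $S$ with curvature $\kappa$ we have $T'=-\kappa\nu$. Differentiating $g^TT=0$ gives $h=\kappa\|g\|$. Since $\|g\|'=\nu^T\nabla^2f_0\,T$, we also have

$$h'=\nabla^3f_0[T,T,T]-2\kappa\|g\|' .$$

Euler's identity gives $1/\|g\|=x^T\nu$, whose derivative is $x^T\nu'$. It follows that $b=\frac16(1/h)'+x^T\nu'/(3\kappa)$. So on a closed geodesic,

$$\oint b\,ds=\frac13\oint\frac{x^Td\nu}{\kappa}.\tag{19}$$

Start with the ellipsoid mentioned above, placed so that its hyperbolic ellipse lies in the plane orthogonal to $e_3$. Let $e(\phi)=(\cos\phi,\sin\phi,0)$, and let $R(\phi)>0$ be the radius of curvature of the ellipse at the point with outer normal $e(\phi)$. Since $R$ is not constant and $\oint R''d\phi=0$, the function $R''$ is not a multiple of $R$. We can therefore choose a smooth periodic function $m$ with

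$$\oint Rm\,d\phi=0,\qquad\oint R''m\,d\phi\ne0 .$$

For small $t$, deform the ellipse into the closed curve with derivative $R(\phi)\bigl(e'(\phi)+tm(\phi)e_3\bigr)$. Its radius of curvature is $R+O(t^2)$. The negative of its principal normal is $\nu=e-tm'e_3+O(t^2)$, and this expansion may be differentiated in $\phi$. Thus, for small $t\ne0$,

$$e_3^T\oint\frac{d\nu}\kappa=-t\oint R''m\,d\phi+O(t^2)\ne0.\tag{20}$$

Map a tubular neighborhood of the ellipse to one of the new curve by matching their Frenet frames. With a fixed cutoff, this extends to a diffeomorphism of $R^3$ which tends to the identity, with all derivatives, as $t\to0$. Let $S$ be the image of the ellipsoid. Along the new curve, the tangent plane of $S$ is spanned by the tangent and the binormal, so the curve is a geodesic of $S$. For small $t$ it is hyperbolic, and $S$ has positive Gaussian curvature.

By (20), the right side of (19) is a nonconstant affine function of the position of the origin. Place the origin inside $S$ so that it is nonzero. Let $f_0$ be half the square of the gauge of the body bounded by $S$. It is admissible because the curvature is positive. Since $b$ is odd in $T$, one of the two orientations gives $\oint b\,ds>0$.

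Finally, approximate $f_0$ on the unit sphere in the $C^5$ norm by a polynomial $P$, and replace $f_0$ by the semialgebraic function $\|x\|^2P(x/\|x\|)$. For a close enough approximation, admissibility, the hyperbolic geodesic and the strict inequality all persist. This proves the lemma.

THEOREM 3 (Sharpness). Let $0<\rho<1/2$ and $\rho<\sigma<1$. There are a coercive semialgebraic function $f$ on $R^3$ with Lipschitz gradient and a point $x_1$ with the following properties. Near its global minimizer $0$, the function $f$ is strongly convex and has DC partial derivatives. For every $\mu>0$, the method with $\beta_k=\beta_k^\mu$ and exact line search satisfies (2), converges to $0$, and has

$$\|g_k\|\ge c\exp(-Ck^{1/3})\qquad(k\ge1).$$

PROOF. Take $f_0$ from Lemma 5. It is strongly convex with Lipschitz gradient, because its Hessian is homogeneous of degree zero. Each $\partial_jf_0$ is homogeneous of degree one, so its Hessian annihilates $x$ and is $O(1/\|x\|)$. Hence $\partial_jf_0+C\|x\|$ is convex for large $C$, first on lines missing the origin and then everywhere by continuity. Thus $\partial_jf_0$ is DC.

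*One step.* Write $g=\nabla f_0(x)$. With exact line search and $\beta_k=\beta_k^\mu$, we have $r_k=0$ and $\eta_k=1$. By (4), the pair $(x,v)=(x_k,v_{k-1})$, for which $g^Tv=0$, is sent to

$$v^+=v-g/\|g\|^2,\qquad x^+=x+av^+,$$

where $a>0$ minimizes $f_0(x+av^+)$. This map commutes with the scalings $(x,v)\mapsto(tx,v/t)$, $t>0$. We therefore use the invariant variables

$$y=\Bigl(\frac x{\sqrt{2f_0(x)}},\frac v{\|v\|}\Bigr),\qquad\epsilon=\frac1{\sqrt{2f_0(x)}\,\|v\|},\qquad I=2f_0(x)\|v\|^2+x^Tv=\epsilon^{-2}+O(\epsilon^{-1}).$$

Here $y$ lies in the unit tangent bundle of $S$, and all error terms are uniform in $y$.

Scale so that $y=(x,T)$, and put $\tau=\epsilon/h$. Since $h=\kappa\|g\|$,

$$\|v^+\|=\epsilon^{-1}\bigl(1+O(\epsilon^2)\bigr),\qquad v^+/\|v^+\|=T-\tau\kappa\nu+O(\epsilon^2).$$

Since $g^Tv^+=-1$, strong convexity and Taylor's formula give

$$\|x^+-x\|=\tau+O(\epsilon^2),\qquad f_0(x)-f_0(x^+)=a\bigl(\tfrac12+O(\epsilon)\bigr)=O(\epsilon^2).\tag{21}$$

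So $y^+$ is within $O(\epsilon^2)$ of the image of $y$ under the geodesic flow for time $\tau$, and $\epsilon^+=\epsilon(1+O(\epsilon^2))$. As $\rho<1/2$, the step satisfies (2) when $\epsilon$ is small.

Replacing $v$ by $v^+$ leaves $I$ unchanged, because $x^Tg=2f_0(x)$. The move to $x^+$ then adds $2\|v^+\|^2E(x,x^+)$, as in Lemma 4. Since $E(x,x^+)=-\frac1{12}\tau^3\nabla^3f_0(x)[T,T,T]+O(\epsilon^4)$, we obtain

$$I^+=I+\tau b(y)+O(\epsilon^2).\tag{22}$$

*An orbit which stays near $\Gamma$.* We use a discrete form of Ważewski's shooting argument (see [15]). Let $X$ be the generator of the geodesic flow, and regard $\Gamma$ as a periodic orbit of $X$. By Floquet's theorem, a tube around $\Gamma$, or its double cover, has coordinates $(s,\xi,\zeta)$ with $s$ periodic, $\Gamma=\{\xi=\zeta=0\}$ and

$$X\xi=\gamma_1\xi+O(\xi^2+\zeta^2),\qquad X\zeta=-\gamma_2\zeta+O(\xi^2+\zeta^2),\qquad\gamma_1,\gamma_2>0 .$$

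Our steps are short, so they lift to the cover if it is needed. Let $\bar b>0$ be the mean of $b$ on $\Gamma$. Choose a smooth periodic function $W(s)$ with $b+XW=\bar b$ on $\Gamma$, and put $J=I+W$.

Fix $\delta>0$ so small that, on $B=\{|\xi|\le\delta,\ |\zeta|\le\delta\}$, we have $b+XW\ge\bar b/2$ and both quadratic remainders are at most $\delta\min\{\gamma_1,\gamma_2\}/2$. By (22) and the description of $y^+$, there is $\epsilon_1>0$ such that for $y\in B$ and $\epsilon\le\epsilon_1$:

(i) $|\zeta^+|\le\delta$;

(ii) if $\xi=\pm\delta$, then $\pm\xi^+>\delta$;

(iii) $J^+\ge J+c\epsilon$, $\epsilon^+\le2\epsilon$, $f_0(x^+)\ge f_0(x)/2$, and the step satisfies (2).

We may also assume that $1/2\le J\epsilon^2\le2$ whenever $\epsilon\le2\epsilon_1$.

Start with $\epsilon=\epsilon_1/2$ and with $y$ on the segment $\{s=0,\ \zeta=0,\ |\xi|\le\delta\}$. As long as the orbit remains in $B$, (iii) gives $J\ge2/\epsilon_1^2$, and hence $\epsilon\le\epsilon_1$. By (i), a first exit from $B$ has either $\xi>\delta$ or $\xi<-\delta$.

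By (ii), an orbit whose first exit has $\xi>\delta$ satisfies $\xi>-\delta$ at all earlier steps. By continuity, nearby orbits also have their first exit at $\xi>\delta$. The same holds with the signs reversed. The two kinds of exit thus define disjoint relatively open subsets of the segment, and each contains an endpoint. Since the segment is connected, some orbit never leaves $B$.

Call the initial pair of this orbit $(x_2,v_1)$. Along it, $J_{k+1}\ge J_k+cJ_k^{-1/2}$. Hence $J_k\ge ck^{2/3}$ and $\epsilon_k^2\le Ck^{-2/3}$. By (21) and (iii),

$$\log\frac{f_0(x_2)}{f_0(x_k)}\le C\sum_{i=2}^{k-1}\epsilon_i^2\le Ck^{1/3}.\tag{23}$$

*The first step.* Put $x_1=x_2-v_1$. Since $x_2$ minimizes $f_0$ on the line through these two points, $f_0(x_1)>f_0(x_2)$. Choose a closed ball of radius $R_0$ about $x_1$ which is disjoint from $\{f_0\le f_0(x_2)\}$. Let $u=-v_1/\|v_1\|^2-\nabla f_0(x_1)$ and

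$$f(x)=f_0(x)+\bigl(1+R_0\|u\|+u^T(x-x_1)\bigr)\max\Bigl\{0,\,1-\frac{\|x-x_1\|^2}{R_0^2}\Bigr\}^4 .$$

This function is semialgebraic and coercive, and its gradient is Lipschitz. We have $f\ge f_0$, with equality near $\{f_0\le f_0(x_2)\}$.

Moreover, $\nabla f(x_1)=-v_1/\|v_1\|^2$, so the method started at $x_1$ has $d_1/p_1=v_1$. Its exact step leads to $x_2$ with $a_1=1$, and this step satisfies (2) because $f(x_1)\ge f(x_2)+1$. All later steps are those constructed above. Theorem 1 and the monotonicity of $f_0(x_k)$ give $x_k\to0$. Finally, $\|g_k\|^2\ge cf_0(x_k)$ for $k\ge2$ by strong convexity, so (23) proves the theorem.

## References

[1] H. Liu, S. S. Cheng and X. Li, A conjugate gradient method with sufficient descent and global convergence for unconstrained nonlinear optimization, Appl. Math. E-Notes, 11(2011), 139–147.

[2] Y. H. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, SIAM J. Optim., 10(1999), 177–182.

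[3] Y. H. Dai and Y. Yuan, An efficient hybrid conjugate gradient method for unconstrained optimization, Ann. Oper. Res., 103(2001), 33–47.

[4] L. R. Lucambio Pérez and L. F. Prudente, On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617.

[5] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim., 16(2005), 531–547.

[6] A. Neumaier, M. Kimiaei and B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, Optimization Online, 2022.

[7] B. Li, T. Ni and Z. Zhang, A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930.

[8] M. J. D. Powell, Some convergence properties of the conjugate gradient method, Math. Programming, 11(1976), 42–49.

[9] M. J. D. Powell, Restart procedures for the conjugate gradient method, Math. Programming, 12(1977), 241–254.

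[10] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[11] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, Duke Math. J., 84(1996), 497–540.

[12] P. Hartman, On functions representable as a difference of convex functions, Pacific J. Math., 9(1959), 707–713.

[13] K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom, Ann. of Math., 152(2000), 763–792.

[14] W. Klingenberg, Riemannian Geometry, de Gruyter, Berlin, 1982.

[15] P. Hartman, Ordinary Differential Equations, Wiley, New York, 1964.
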